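# How many trajectories reveal a nonlinearity? Order-optimal local-to-global bounds for nonlinearity measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of the nonlinearity of a SISO system can be seen in $k$ finite-horizon trajectories. Suppose that any $k$ trajectories are reproduced with relative error $\phi$ by some linear time-invariant (LTI) model, which may depend on them. First, for inputs spanned by $\mu\ge k\ge2$ Fourier basis signals (both phases of each harmonic, amplitudes of both signs), we prove that a single LTI model reproduces all trajectories with error $O(\phi\ln\mu/\ln k)$. The bound depends neither on the horizon nor on the Lipschitz constant. Second, we show that this order is optimal, even for causal time-invariant systems. For an arbitrary basis, $10\mu$ suitable trajectories determine the nonlinearity measure within a factor of two, whereas $\mu-1$ admit no basis-independent factor.

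## I. Introduction

Linear robust control of a nonlinear plant requires a linear surrogate model and a bound on its error. The smallest achievable relative error is the additive error nonlinearity measure (AE-NLM) of [3]. It is estimated from input-output samples in [1] and [2], and from input-state data of polynomial systems in [4].

Martin and Allgöwer [1] bound the error of a *fixed* linear model by local inferences, each of which uses two samples. The model comes from a fit to all initial samples. Such a fit also yields a lower bound on the AE-NLM, and the gap between the two bounds serves as termination criterion. This raises the question whether the optimization over the model is local as well. If any two trajectories, or any $k$, are explained by an LTI model of their own, how nonlinear can the system be? For horizon $n$, Helly's theorem shows that $n+1$ trajectories witness the AE-NLM exactly. We are not aware of a guarantee for fewer.

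In this paper, we answer the question up to absolute constants for the Fourier input sets of [1], provided they contain both phases of each harmonic and amplitudes of both signs. With $\mu$ basis signals and $2\le k\le\mu$, the best $k$ trajectories reveal at least a fraction of order $\ln k/\ln\mu$ of the AE-NLM, and for some systems no more. Thus, two trajectories suffice up to a logarithm, while a fixed fraction requires a power of $\mu$. The extremal system can be chosen causal and time-invariant. The results concern the existence of revealing trajectories, not the effort of finding them.

The closest earlier work is in functional analysis. For *linear* maps, distances to spaces of Toeplitz operators are estimated from few test vectors in [5] and [6]. For diagonal models, the two-trajectory condition is essentially Kalton's notion of a centralizer [9]. Logarithmic defects are familiar in that theory. They are bounded by the dyadic splitting of [7] and attained by the Kalton–Peck map [8], whose Hardy space version is discussed in [10]. We borrow both ideas. In contrast to these works, we treat causal models with their transients and obtain the dependence on $k$ and $\mu$ uniformly in the horizon. Moreover, we construct a causal time-invariant version of the Kalton–Peck map.

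Section II defines a $k$-sample nonlinearity measure, and Section III reduces the AE-NLM to $O(\mu)$ samples. Section IV contains the main bound and its tightness. Finally, an example shows that the choice of the basis matters.

## II. Problem setup and definition of a $k$-sample nonlinearity measure

We identify a sequence $u\in\ell_2(\mathbb Z)$ with the function $u(z)=\sum_tu[t]z^t$ on the unit circle $\mathbb T$, which carries the normalized measure. Hence, $|u|$ is the amplitude spectrum and $\|u\|=\|u\|_2$ is the Euclidean norm. Trajectories $u\in\mathbb R^n$ are polynomials of degree less than $n$, and $P_n$ keeps the coefficients $0,\dots,n-1$. The letter $C$ denotes absolute constants that may change from line to line.

As in the example of [1], the model set $\mathcal G$ consists of the lower triangular Toeplitz matrices $Gu=P_n(gu)$ with real impulse response $g$. These matrices commute.

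Let $v_1,\dots,v_\mu\in\mathbb R^n$ be orthonormal with span $\mathcal V$. The input set $\mathcal U$ consists of the signals $\sum_j\bar u_jv_j$ with amplitudes $\bar u$ in a compact box. Following [1], we exclude small inputs and set $\mathcal U_\epsilon=\{u\in\mathcal U:\|u\|\ge\epsilon\}$ with $\epsilon>0$. The following assumption holds throughout.

**Assumption 1 (Amplitudes of both signs).** The box contains $[-\epsilon,\epsilon]^\mu$.

**Definition 2 (Fourier basis).** The basis is a *Fourier basis* if it consists of the nonzero signals among $\cos(2\pi ft/n)$ and $\sin(2\pi ft/n)$, normalized, where $f$ runs through a subset of $\{0,\dots,\lfloor n/2\rfloor\}$.

This includes $\mathcal V=\mathbb R^n$.

A *behaviour* is a compact set $\Gamma\subset\mathcal U_\epsilon\times\mathbb R^n$ that contains at least one pair $(u,y)$ for each $u\in\mathcal U_\epsilon$. Examples are the graph of a continuous system $N$ and the Lipschitz envelope of [1], both restricted to $\mathcal U_\epsilon$.

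**Definition 3 ($k$-sample AE-NLM).** For nonempty compact $F\subseteq\Gamma$, let
$$
\Phi(F)=\min_{G\in\mathcal G}\max_{(u,y)\in F}\frac{\|y-Gu\|}{\|u\|}.
$$
The AE-NLM of $\Gamma$ is $\Phi=\Phi(\Gamma)$, and its $k$-sample AE-NLM is
$$
\Phi_k=\sup\{\Phi(F):F\subseteq\Gamma,\ 1\le|F|\le k\}.
$$

The minimum exists, being a distance to a finite-dimensional subspace. Clearly, $\Phi_1\le\Phi_2\le\dots\le\Phi$. The number $\Phi_k$ is the best lower bound that a model fit to $k$ experiments can deliver.

We say that $G$ *fits* $(u,y)$ with error $\phi$ if $\|y-Gu\|\le\phi\|u\|$. This is invariant under scaling of the pair. Therefore, any $k$ pairs of the cone $\hat\Gamma=\{(cu,cy):c>0,\ (u,y)\in\Gamma\}$ are fitted by a common model with error $\Phi_k$. By Assumption 1, every nonzero $h\in\mathcal V$ is the input of a pair in $\hat\Gamma$.

## III. A sample-based characterization of the nonlinearity measure

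In this section, the basis is arbitrary. We begin with the classical optimality condition of Chebyshev approximation.

**Lemma 4.** Let $G^*$ attain $\Phi(F)$. There are at most $n+1$ pairs $(u_i,y_i)$, positive multiples of distinct elements of $F$, whose residuals $r_i=y_i-G^*u_i$ satisfy
$$
\sum_i\|u_i\|^2=1,\qquad\|r_i\|=\Phi(F)\|u_i\|,\qquad\sum_i\langle r_i,Gu_i\rangle=0\quad\forall G\in\mathcal G.\tag{1}
$$
In particular,
$$
\Phi(F)^2\le\sum_i\|y_i-Gu_i\|^2\quad\forall G\in\mathcal G.\tag{2}
$$

*Proof.* The convex function $G\mapsto\max_F\|y-Gu\|^2/\|u\|^2$ is minimal at $G^*$. By Danskin's theorem, zero is a convex combination of the gradients of maximizing terms. As $\dim\mathcal G=n$, Carathéodory's theorem leaves at most $n+1$ terms. Scaling the pairs such that $\|u_i\|^2$ equals the convex weight gives (1). Then (2) follows by expanding $\|r_i-(G-G^*)u_i\|^2$. ∎

Next, we remove the dependence on the horizon by the leverage score sampling of [12].

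**Theorem 5.** For every behaviour and every integer $s>\mu$,
$$
\Phi\le\frac{\sqrt s+\sqrt\mu}{\sqrt s-\sqrt\mu}\,\Phi_{s+\mu}.\tag{3}
$$
In particular, $\Phi\le2\Phi_{10\mu}$.

*Proof.* Assume $\Phi>0$, set $\phi=\Phi_{s+\mu}$, and apply Lemma 4 to $\Gamma$. Write $\sum_iu_iu_i^T=BB^T$, where $B$ has $d\le\mu$ linearly independent columns $b_j\in\mathcal V$. Then $\|B\|_F=1$ and $u_i=Bx_i$ with $\sum_ix_ix_i^T=I_d$.

Draw indices $i_1,\dots,i_s$ independently with probabilities $\lambda_i=\|x_i\|^2/d$, and set
$$
Z=\frac1s\sum_{l=1}^s\frac{r_{i_l}x_{i_l}^T}{\lambda_{i_l}},\qquad\xi=\frac1s\sum_{l=1}^s\frac{\|u_{i_l}\|^2}{\lambda_{i_l}}.
$$
We have $\mathbb E\xi=1$ and $\mathbb E\|Z-\mathbb EZ\|_F^2\le\frac ds\sum_i\|r_i\|^2\le\mu\Phi^2/s$.

For each draw, let $G$ fit with error $\phi$ the drawn pairs and $d$ pairs of $\hat\Gamma$ with inputs $b_j$. Since $G^*$ fits the latter with error $\Phi$, the difference $\Delta=G-G^*$ satisfies $\|\Delta B\|_F\le\Phi+\phi$. For each drawn index,
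$$
\langle r_i,\Delta u_i\rangle=\|r_i\|^2-\langle r_i,y_i-Gu_i\rangle\ge\Phi(\Phi-\phi)\|u_i\|^2.
$$
Moreover, $\langle\mathbb EZ,\Delta B\rangle_F=0$ by (1). Hence,
$$
\Phi(\Phi-\phi)\,\xi\le\langle Z-\mathbb EZ,\Delta B\rangle_F\le(\Phi+\phi)\|Z-\mathbb EZ\|_F.
$$
Taking expectations yields $\Phi-\phi\le\sqrt{\mu/s}\,(\Phi+\phi)$, which is (3). ∎

## IV. Inference of the nonlinearity measure from $k$ trajectories

In this section, the basis is a Fourier basis. We first bound $\Phi$ by $\Phi_k$ and then construct systems that attain the order of this bound.

### A. Upper bound by merging of inputs

The idea is to replace several experiments by one minimum-phase experiment with the same total power spectrum. We use the Fejér–Riesz theorem in the following form. If $p_i$ are real polynomials of degree less than $\mu$, not all zero, then $\sum_i|p_i|^2=|p|^2$ on $\mathbb T$ for a real polynomial $p$ of degree less than $\mu$ without zeros in the open unit disc.

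**Lemma 6 (Merging).** For finitely many nonzero $u_i\in\mathcal V$, there are $h\in\mathcal V$ and $A_i\in\mathcal G$ with
$$
u_i=A_ih,\qquad\|h\|^2=\sum_i\|u_i\|^2,\qquad\sum_i\|A_ix\|^2\le\|x\|^2\quad\forall x\in\mathbb R^n.
$$

*Proof.* A trajectory lies in $\mathcal V$ exactly if it vanishes at the $n-\mu$ roots of unity that belong to the omitted harmonics. Hence, $\mathcal V=\{qp:p\text{ real},\ \deg p<\mu\}$ for a real polynomial $q$ of degree $n-\mu$.

Write $u_i=qp_i$, take $p$ from the Fejér–Riesz theorem, and set $h=qp$. Then $|h|^2=\sum_i|u_i|^2$. The rational functions $\theta_i=p_i/p$ have no poles in the open disc and satisfy $\sum_i|\theta_i|^2=1$ on $\mathbb T$, so they have no poles on $\mathbb T$ either. The matrices $A_ix=P_n(\theta_ix)$ have the required properties. ∎

**Theorem 7 (Local-to-global bound).** For a Fourier basis and every behaviour,
$$
\Phi\le\Big(2+5\,\frac{\ln(10\mu)}{\ln k}\Big)\Phi_k\qquad(k\ge2),\tag{4}
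$$
$$
\Phi\le\frac{\sqrt{k-1}+1}{\sqrt{k-1}-1}\Big(1+2\Big\lceil\frac{\ln\mu}{\ln(k-1)}\Big\rceil\Big)\Phi_k\qquad(k\ge3).\tag{5}
$$

*Proof.* We first show that, for all integers $l,m\ge1$,
$$
\Phi_{m(k-1)l}\le\Phi_l+(1+\sqrt m)\,\Phi_k.\tag{6}
$$
Let $F\subseteq\Gamma$ have at most $m(k-1)l$ elements, and take the pairs $(u_i,y_i)$ from Lemma 4. Split them into at most $l$ blocks, and split each block into at most $m$ groups of at most $k-1$ pairs.

For each block $b$, Lemma 6 merges its inputs into one input $h_b$, with $u_i=A_ih_b$ and $\sum_b\|h_b\|^2=1$. Choose $(h_b,\eta_b)\in\hat\Gamma$. Let $G$ fit all merged pairs with error $\Phi_l$. For each group $c$ of block $b$, let $G_c$ fit the pairs of $c$ together with $(h_b,\eta_b)$ with error $\Phi_k$. Since the models commute with $A_i$, we have for $i\in c$
$$
y_i-Gu_i=(y_i-G_cu_i)+A_i(G_ch_b-\eta_b)+A_i(\eta_b-Gh_b).
$$
We sum the squared norm of each term over $i$. The first term contributes at most $\Phi_k^2$. By Lemma 6, the second contributes at most $\Phi_k^2\|h_b\|^2$ per group, hence at most $m\Phi_k^2$ in total. The third contributes at most $\Phi_l^2\|h_b\|^2$ per block, hence at most $\Phi_l^2$. The triangle inequality and (2) give (6).

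For $m=2$, (6) implies $\Phi_{kl}\le\Phi_l+\frac52\Phi_k$, and therefore $\Phi_{k^{\nu+1}}\le(1+\frac52\nu)\Phi_k$. With $\nu=\lfloor\log_k(10\mu)\rfloor$ and $\Phi\le2\Phi_{10\mu}$, we obtain (4).

For $m=1$, (6) implies $\Phi_{k(k-1)^\nu}\le(1+2\nu)\Phi_k$. With $\nu=\lceil\log_{k-1}\mu\rceil$ and (3) for $s=(k-1)\mu$, we obtain (5). ∎

**Remark 8.** The two-sample measure can be evaluated without a model. Let $T_u\in\mathcal G$ have impulse response $u$, and let $u[0]\ne0$, so that $T_u$ is invertible. Then $(r,r')$ are the residuals of some model on $(u,y),(u',y')$ exactly if $T_{u'}r-T_ur'=T_{u'}y-T_uy'$. Comparing support functions gives
$$
\Phi\big(\{(u,y),(u',y')\}\big)=\max_{x\ne0}\frac{\langle x,\,T_{u'}y-T_uy'\rangle}{\|u\|\,\|T_{u'}^Tx\|+\|u'\|\,\|T_u^Tx\|}.
$$
The numerator contains the cross-relation of blind channel identification [13]. By (4), its worst violation determines the AE-NLM within a factor $O(\ln(2\mu))$. This also applies to the envelope of [1], where it eliminates the optimization over $\mathcal G$. One trajectory is not enough, since $\Phi_1=0$ for every causal system with $N(0)=0$.

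### B. Tightness of the bound

We consider a system that amplifies the frequencies at which the input is concentrated. Let $\mu\ge2$ and
$$
a=\tfrac14\ln\mu,\qquad s_0=\tfrac12\ln n-a,\qquad\psi(s)=\max\{-a,\min\{a,s-s_0\}\}.
$$
For a real sequence $u$ and $\rho>0$, define on $\mathbb T$
$$
\Omega_\rho(u)=u\,\psi\big(\ln(|u|/\rho)\big),\qquad\Omega(u)=\Omega_{\|u\|}(u),\qquad\Omega(0)=0.
$$
This is a clipped Kalton–Peck map [8] in the frequency domain. Its values are real sequences, because $|u|$ is an even function of the frequency. Note that
$$
\|\Omega_\rho(u)-\Omega_{\rho'}(u)\|\le|\ln(\rho/\rho')|\,\|u\|.\tag{7}
$$

Let $P_-$ be the projection onto the negative powers of $z$, and $P_+=I-P_-$. By the theorems of M. Riesz and Marcinkiewicz–Zygmund, $P_-$ is bounded on $L^4(\mathbb T)$, also for $\ell_2$-valued functions [14]. We need a special case of the commutator theorems of [11] and [9], whose proof we include.

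**Lemma 9.** Let $Q$ be an orthogonal projection on $L^2$ of a probability space with $\|Q\varphi\|_4\le\kappa\|\varphi\|_4$ for all $\varphi\in L^4$. Let $\chi(s)=\psi(s+c)$ with $c\in\mathbb R$. If $Qf=0$, then
$$
\|Q(f\chi(\ln|f|))\|_2\le3\kappa\|f\|_2.
$$

*Proof.* After changing $c$, we may assume $\|f\|_2=1$. Write $f^s=f\mathbf 1_{\{|f|>e^s\}}$ and $f_s=f-f^s$. Then
$$
f\chi(\ln|f|)=-af+\int\chi'(s)f^s\,ds,\qquad|\chi'|\le1.
$$
Let $\|\varphi\|_2=1$ and split $\varphi$ in the same way. Since $Q$ is self-adjoint and $Qf^s=-Qf_s$,
$$
|\langle Qf^s,\varphi\rangle|\le\kappa\|f^s\|_{4/3}\|\varphi_s\|_4+\kappa\|f_s\|_4\|\varphi^s\|_{4/3}.
$$
Fubini's theorem gives $\int e^{2s/3}\|f^s\|_{4/3}^{4/3}ds=\frac32$ and $\int e^{-2s}\|f_s\|_4^4\,ds=\frac12$, and likewise for $\varphi$. By Hölder's inequality, each of the two terms integrates over $s$ to at most $\kappa(\frac32)^{3/4}(\frac12)^{1/4}<\frac32\kappa$. ∎

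**Theorem 10 (Tightness).** For every Fourier basis with $\mu\ge2$, the map $N_0=P_n\Omega$ has Lipschitz constant at most $\frac14\ln\mu+2$, and its graph satisfies
$$
\Phi\ge\tfrac14\ln\mu-C,\qquad\Phi_k\le\tfrac14\ln k+C\quad\forall k\ge1.\tag{8}
$$

After normalization, we obtain a 1-Lipschitz map with $\Phi\ge1-C/\ln\mu$, although no 1-Lipschitz map with $N(0)=0$ has $\Phi>1$. Nevertheless, any $k$ of its trajectories are fitted with error $(\ln k+C)/\ln\mu$.

*Proof.* **Lipschitz constant.** For complex numbers with $0<|x|\le|x'|$, we have $|x|\ln(|x'|/|x|)\le|x-x'|$. Hence, $\Omega_\rho$ is $(a+1)$-Lipschitz. For $0<\|u\|\le\|u'\|$, (7) gives $\|\Omega(u)-\Omega_{\|u'\|}(u)\|\le\|u-u'\|$. Thus, $\Omega$ is $(a+2)$-Lipschitz.

**Upper bound on $\Phi_k$.** Let $F$ consist of at most $k$ pairs of the graph. By (2) and homogeneity of $N_0$, there are at most $k$ unit inputs $u_i$ and convex weights $\lambda_i$ with
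$$
\Phi(F)^2\le\sum_i\lambda_i\|N_0(u_i)-Gu_i\|^2\quad\forall G\in\mathcal G.
$$
Let $h$ be the Fejér–Riesz factor with $|h|^2=\sum_i(\lambda_i+1/k)|u_i|^2$. Then $\|h\|^2\le2$ and $|u_i|\le\sqrt k|h|$. For the multiplier $m=\psi(\ln|h|+\frac14\ln k)$, this gives
$$
|\psi(\ln|u_i|)-m|\le\Big|\ln\frac{|u_i|}{|h|}-\tfrac14\ln k\Big|\le\tfrac14\ln k+\ln_+\frac{|h|}{|u_i|}.
$$
Since $|u_i|\ln_+(|h|/|u_i|)\le|h|/e$, we obtain
$$
\|\Omega(u_i)-mu_i\|\le\tfrac14\ln k+1.\tag{9}
$$

It remains to replace $m$ by a causal model. The function $g=P_+(hm)/h$ is analytic in the open disc and has real Taylor coefficients, which define a model $G\in\mathcal G$. As $u_i/h$ is bounded and analytic, $gu_i=(u_i/h)P_+(hm)$ is square integrable and $Gu_i=P_n(gu_i)$. Moreover, $mu_i-gu_i=(u_i/h)P_-(hm)$ and $\sum_i\lambda_i|u_i/h|^2\le1$. Lemma 9 with $Q=P_-$ and $f=h$ yields
$$
\sum_i\lambda_i\|mu_i-gu_i\|^2\le\|P_-(hm)\|^2\le C.
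$$
Together with (9), this proves $\Phi(F)\le\frac14\ln k+C$.

**Lower bound on $\Phi$.** We compare single harmonics with a random multisine. Each $v_j$ is $n^{-1/2}$ times a combination, with bounded coefficients, of at most two rotations of $\sum_{t<n}z^t$. The modulus of this sum at $z=e^{\mathrm i\omega}$, $|\omega|\le\pi$, is at most $\min\{n,\pi/|\omega|\}$. Hence, $\int|v_j|^{3/2}\le Cn^{-1/4}$. Jensen's inequality for the probability density $|v_j|^2$ gives
$$
\int|v_j|^2\ln|v_j|\ge-2\ln\int|v_j|^{3/2}\ge\tfrac12\ln n-C.
$$
As $|v_j|\le\sqrt n$, we have $\psi(\ln|v_j|)\ge\ln|v_j|-s_0$, and therefore $\langle N_0(v_j),v_j\rangle\ge a-C$.

Let $w=\mu^{-1/2}\sum_j\sigma_jv_j$ with independent random signs $\sigma_j$, so that $\|w\|=1$. The function $K=\sum_j|v_j|^2$ satisfies $\int K=\mu$, and $K\le n$ by Bessel's inequality. Thus,
$$
\mathbb E\int|w|^4\le\frac3{\mu^2}\int K^2\le\frac{3n}\mu.
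$$
From $\psi(\ln x)\le-a+\ln_+(x\sqrt{\mu/n})\le-a+\mu x^2/(2n)$, we conclude $\mathbb E\langle N_0(w),w\rangle\le-a+\frac32$.

Every matrix $G$ satisfies $\mathbb E\langle Gw,w\rangle=\frac1\mu\sum_j\langle Gv_j,v_j\rangle$. For an optimal model, it follows that
$$
2\Phi\ge\frac1\mu\sum_j\langle N_0(v_j)-Gv_j,v_j\rangle-\mathbb E\langle N_0(w)-Gw,w\rangle\ge2a-C.\qquad∎
$$

### C. Causal and time-invariant systems

The map $N_0$ is admissible in the setup of [1], but it uses the spectrum of the entire input. We now show that this anticipation can be removed at a cost independent of $\mu$ and $n$. A system on $\mathbb R^n$ is *causal* if $N(u)[t]$ depends only on $u[0],\dots,u[t]$. It is *time-invariant* if it commutes with the delay $u\mapsto P_n(zu)$.

**Theorem 11.** For every Fourier basis with $\mu\ge2$, there is a causal time-invariant system $N_1$ with $N_1(0)=0$, Lipschitz on $\mathcal U$, such that
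$$
\|N_1(u)-N_0(u)\|\le C\|u\|\quad\forall u\in\mathcal U_\epsilon.
$$
Consequently, its graph satisfies (8).

*Proof.* Let $\mathcal X$ be the set of finitely supported real sequences on $\mathbb Z$. A map $M$ from a subset of $\mathcal X$ to $\ell_2(\mathbb Z)$ is causal if $M(u)[t]$ depends only on the truncation $u_{\le t}$. Fix $\rho>0$.

**Step 1: Random inputs.** Let $X\subset\mathcal X$ be finite and carry positive probabilities $\lambda_u$. Let $\mathbb E_t$ denote the conditional expectation given $u_{\le t}$. Maps $X\to\ell_2(\mathbb Z)$ are elements $Y=\sum_tY_tz^t$ of $L^2(X\times\mathbb T)$, and
$$
QY=\sum_t(Y_t-\mathbb E_tY_t)z^t
$$
is an orthogonal projection whose kernel consists of the causal maps.

Set $\Delta_s=\mathbb E_s-\mathbb E_{s-1}$, which vanishes for all but finitely many $s$. Let $P_{<s}$ keep the powers of $z$ below $s$. Since $I-\mathbb E_t=\sum_{s>t}\Delta_s$,
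$$
QY=\sum_sP_{<s}\Delta_sY.
$$
For fixed $z$, the summands are martingale differences, because $P_{<s}$ and $\Delta_s$ commute.

Burkholder's inequality [15] states that $\|\sum_sd_s\|_4$ and $\|(\sum_s|d_s|^2)^{1/2}\|_4$ are comparable up to absolute constants for martingale differences $d_s$. We apply it twice for fixed $z$. In between, we use the $\ell_2$-valued bound for $P_-$ for fixed $u$, noting that $|P_{<s}f|=|P_-(z^{-s}f)|$:
$$
\|QY\|_4\le C\Big\|\Big(\sum_s|P_{<s}\Delta_sY|^2\Big)^{1/2}\Big\|_4\le C\Big\|\Big(\sum_s|\Delta_sY|^2\Big)^{1/2}\Big\|_4\le C\|Y\|_4.
$$
The identity map $f(u,z)=u(z)$ is causal, so $Qf=0$. By Lemma 9, the causal map $M=\Omega_\rho-Q\Omega_\rho$ satisfies
$$
\sum_u\lambda_u\|M(u)-\Omega_\rho(u)\|^2\le C_1^2\sum_u\lambda_u\|u\|^2\tag{10}
$$
with an absolute constant $C_1$.

**Step 2: All inputs.** Consider the vectors in $\mathbb R^X$ that dominate $(\|M(u)-\Omega_\rho(u)\|^2)_{u\in X}$ entrywise for some causal $M$. They form a convex set, which is closed by weak compactness of balls in $\ell_2$.

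If this set did not contain $(C_1^2\|u\|^2)_{u\in X}$, then a nonnegative vector $\lambda$ would separate the two strictly. As the set lies in the nonnegative orthant, the separation survives adding a small positive number to all $\lambda_u$. This contradicts (10). Hence, some causal map on $X$ satisfies
$$
\|M(u)-\Omega_\rho(u)\|\le C_1\|u\|\tag{11}
$$
for every $u\in X$.

The maps on $\mathcal X$ satisfying (11) form a product of weakly compact balls. Causality is a family of closed constraints, and we have shown that any finitely many of them can be met. Thus, the causal maps in this product form a nonempty compact convex set. Since $\Omega_\rho(zu)=z\Omega_\rho(u)$, the continuous affine transformation $M\mapsto z^{-1}M(z\,\cdot)$ maps this set into itself. By the Markov–Kakutani theorem, it has a fixed point $M_\rho$. This map is causal, commutes with the shift, and satisfies (11). In particular, $M_\rho(0)=0$.

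**Step 3: Causal normalization.** Set $M(u)[t]=0$ if $u_{\le t}=0$. Otherwise, set
$$
M(u)[t]=M_{2^{j(t)}}(u)[t],\qquad j(t)=\lceil\log_2\|u_{\le t}\|\rceil.
$$
Then $M$ is causal and commutes with the shift.

Let $u\neq0$ and $J=\lceil\log_2\|u\|\rceil$. The difference $M(u)-M_{2^J}(u)$ is supported on the times with $j(t)<J$. Fix an attained value $j<J$, and let $u'$ be the truncation of $u$ at the last time with $j(t)=j$. On the times with $j(t)=j$, the difference equals $M_{2^j}(u')-M_{2^J}(u')$. By (7) and (11), its norm there is at most $(2C_1+J-j)2^j$. The sum over $j<J$ is at most $(4C_1+4)\|u\|$.

Moreover, $\|M_{2^J}(u)-\Omega(u)\|\le(C_1+1)\|u\|$. Hence, $\|M(u)-\Omega(u)\|\le C_2\|u\|$ with $C_2=5C_1+5$.

**Step 4: Lipschitz continuity.** For $u\in\mathbb R^n$, let $\tilde u$ arise by rounding each entry, independently and without bias, to a neighbouring point of $\delta\mathbb Z$. Set $N_1(u)=\mathbb E\,P_nM(\tilde u)$. This is the multi-affine interpolation of values on a lattice, so it is Lipschitz on bounded sets. Zero entries remain zero, and therefore $N_1$ is causal and time-invariant with $N_1(0)=0$. Finally, $\|\tilde u-u\|\le\delta\sqrt n$ implies
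$$
\|N_1(u)-N_0(u)\|\le C_2\|u\|+(C_2+a+2)\delta\sqrt n.
$$
For small $\delta$, this is at most $(C_2+1)\|u\|$ on $\mathcal U_\epsilon$. Passing from $N_0$ to $N_1$ therefore changes each $\Phi(F)$ by at most $C_2+1$. ∎

Unlike for $N_0$, we do not claim that the Lipschitz constant of $N_1$ is $O(\ln\mu)$.

**Corollary 12.** Fix a Fourier basis and $2\le k\le\mu$. Let $R$ be the smallest constant such that $\Phi\le R\,\Phi_k$ for all causal time-invariant systems that are Lipschitz on $\mathcal U$. Then
$$
\frac1C\,\frac{\ln\mu}{\ln k}\le R\le C\,\frac{\ln\mu}{\ln k}.
$$
If $k\to\infty$ and $\ln\mu/\ln k\to\infty$, then the two constants can be replaced by $1-o(1)$ and $2+o(1)$. The same holds if $R$ is defined over all behaviours.

*Proof.* The upper bounds are (4) and (5). Theorem 11 gives $R\ge(\ln\mu-C)/(\ln k+C)$. For bounded $\mu$, we use $R\ge1$, which holds because $\Phi_k\le\Phi$ and the entrywise absolute value has $\Phi>0$. ∎

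## V. Example

In this section, we show that Theorem 7 does not extend to arbitrary bases. Hence, the order $\mu$ of the number of samples in Theorem 5 is optimal.

**Theorem 13.** Let $\mu\ge2$, $\tau=2\mu(\mu+1)$ and $n=\tau+\mu$. For every $0<\delta\le\frac12$, there are an orthonormal basis $v_1,\dots,v_\mu$ and a 1-Lipschitz linear map on its span with
$$
\Phi\ge1-\delta,\qquad\Phi_{\mu-1}\le C_\mu\delta,
$$
where $C_\mu$ depends only on $\mu$.

*Proof.* Let $p_j=z^{2\mu j}$ for $2\le j\le\mu$, and $p_1=-\sum_{j\ge2}z^{j-1}p_j$. These polynomials have disjoint supports, degree less than $\tau-\mu$, and satisfy $\sum_jz^jp_j=0$. Each basis signal consists of a weak precursor and a late pulse,
$$
v_j=\delta^\tau p_j(z/\delta)+\beta_jz^{n-j},
$$
where $\beta_j$ is chosen such that $\|v_j\|=1$. The supports are disjoint, so the basis is orthonormal. We set $N(u)=\bar u_\mu z^{n-1-\mu}$.

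**Lower bound on $\Phi$.** We have $P_n\sum_j\delta^{\mu-j}z^jv_j=0$. Thus, every $G\in\mathcal G$ satisfies
$$
\sum_j\delta^{\mu-j}(Gv_j)[n-1-j]=0,
$$
whereas the same expression for $N$ equals one. Hence, $1\le\Phi/(1-\delta)$.

**Upper bound on $\Phi_{\mu-1}$.** The amplitudes of $\mu-1$ inputs lie in a hyperplane $W\subset\mathbb R^\mu$. Write $p_w=\sum_jw_jp_j$. We claim that the map
$$
W^{\mu+1}\ni(w^0,\dots,w^\mu)\mapsto\sum_{r=0}^\mu z^rp_{w^r}
$$
is injective. With $c_j=\sum_rw^r_jz^r$, its value is $\sum_{j\ge2}(c_j-z^{j-1}c_1)p_j$. Each bracket has degree less than $2\mu$, so the value vanishes only if $c_j=z^{j-1}c_1$ for all $j$. If $c_1\ne0$, these polynomials are linearly independent. However, a normal vector of $W$ provides a linear relation between them. This proves the claim.

The set of hyperplanes is compact, so the inverse of this map is bounded in terms of $\mu$ alone. Hence, there is a linear functional $\gamma$ on the polynomials, with norm at most $C_\mu$ and $\gamma(z^t)=0$ for $t\ge\tau$, such that for all $w\in W$
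$$
\gamma(z^rp_w)=0\quad(0\le r<\mu),\qquad\gamma(z^\mu p_w)=w_\mu.
$$
Let $G$ have the impulse response $g[n-1-t]=\delta^{t-\tau-\mu}\gamma(z^t)$. Its first $\mu$ entries vanish, so the late pulses do not affect the output within the horizon. For an input $u$ with amplitudes $w\in W$, the precursors give
$$
(Gu)[n-1-r]=\delta^{r-\mu}\gamma(z^rp_w).
$$
This equals $N(u)[n-1-r]$ for $r\le\mu$. For $r>\mu$, the output of $N$ vanishes and that of $G$ is at most $C_\mu\delta^{r-\mu}\|u\|$ in modulus, after enlarging $C_\mu$. Summing over $r$ completes the proof. ∎

## VI. Conclusions

In this paper, we studied how well the nonlinearity measure is determined by LTI fits to $k$ trajectories at a time. First, for Fourier input sets with amplitudes of both signs, merging inputs by spectral factorization gave a loss of order $\ln\mu/\ln k$. Second, a causal time-invariant Kalton–Peck system showed that this order cannot be improved. For general bases, the number of trajectories required for a basis-independent factor is of order $\mu$.

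Three questions remain open: the exact constant between $1$ and $2$ in Corollary 12, the loss for Legendre polynomials, and whether a causal time-invariant system can satisfy (8) with Lipschitz constant $O(\ln\mu)$.
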